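# On the Breakdown of Clustering Stability for Overfitted Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

A clustering stability estimator clusters $q$ pairs of samples of size $m$ and averages the disagreements. Shamir and Tishby showed that under a central limit condition, a large fixed $q$ gives a reliable estimate however large $m$ is. Their condition covers maximum likelihood clustering with a non-singular Hessian. Model selection, however, must also score mixtures with too many components, and these are singular.

We determine what the estimator does for such models. For Gaussian location mixtures with one surplus component in any dimension, or any number of them on the line, the expected instability has order $m^{-1/4}$, although a typical disagreement has order $m^{-1/2}$. The estimator concentrates if and only if $q\gg m^{1/4}$. When $m\to\infty$ first, the rescaled estimator grows linearly in $q$ and follows a Lévy law. The lower bounds hold for every dimension and every number of surplus components, and imply that stability prefers the true order to any larger one.

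## 1 Introduction

Stability methods choose the number of clusters by asking which choice gives the most reproducible clustering (see [14] for a survey). For large samples, correct and incorrect models alike may become perfectly stable [2], so the comparison might end up reflecting only sampling noise. Shamir and Tishby [13] gave general conditions which exclude this. If the fitted parameters obey a central limit theorem, then the estimator, scaled by $\sqrt m$, concentrates around an explicit integral over the cluster boundaries.

One of their main examples is maximum likelihood clustering, where they require a non-singular second derivative of the expected log-likelihood. Suppose the data really is a mixture of $k_0$ Gaussians. Then this requirement fails for *every* candidate $k>k_0$. What does the estimator report for these candidates?

Overfitted mixtures have been studied extensively from other viewpoints. The likelihood ratio converges to a Gaussian maximization problem over a cone [5], [6]. Rates for the mixing measure appear in [3], [8], [12]. Closest to our setting, Le, Pham, Rinaldo and Ho [10] derive weak limits for the fitted density and the mixing measure error. See also [7] for the nonparametric estimator. We use the cone approximation from this literature, but such results do not answer our question. The losses in [12], for instance, pool the weights of nearby components, whereas a hard clustering depends on the individual weights. Moreover, the expected instability turns out to be carried by events of vanishing probability, which a weak limit does not quantify.

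In this paper, we find the tail of the disagreement between two runs, over the whole range from $m^{-1/2}$ to a constant. It is a power law with exponent $1/2$. Consequently, a sample size beyond which the estimator breaks down does exist for these models, and it has order $q^4$. To our knowledge, this tail and its consequences are new. Full proofs are in the supplementary material following the references.

## 2 Problem Setting and Notation

Let $\varphi_t$ be the density of $N(t,I)$ on $\mathbb R^n$, and let $T$ be a closed cube. For a probability measure $\Lambda$ on $T$, write $p_\Lambda=\int\varphi_t\,d\Lambda(t)$. The data distribution $\mathcal D$ has density $p=p_{\Lambda_0}$, where $\Lambda_0=\sum_{i=1}^{k_0}\pi_i\delta_{\mu_i}$.

**Conditions.** *We assume throughout:*

1. ***True Order:*** *$k_0\ge2$, the $\pi_i$ are positive, and the $\mu_i$ are distinct interior points of $T$.*
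2. ***Visible Clusters:*** *Each $\pi_i\varphi_{\mu_i}$ strictly exceeds all the others somewhere.*

The algorithm $\mathtt A_k$ returns a measurably chosen global maximizer $\hat\Lambda$ of the likelihood among measures with at most $k$ atoms. Coinciding components are thus merged. A measure $\sum_j w_j\delta_{t_j}$ assigns $x$ to the cluster maximizing $w_j\varphi_{t_j}(x)$.

The distance $d_{\mathcal D}(\Lambda,\Lambda')$ is the $\mathcal D$-mass on which two clusterings disagree, minimized over relabelings. We minimize, rather than order the clusters canonically as in [13], so that a surplus component cannot cause instability just by shifting the labels. For two independent samples of size $m$, put
$$d_m=d_{\mathcal D}(\hat\Lambda,\hat\Lambda').$$

The estimator $\hat\eta^k_{m,q}$ is that of [13]. It clusters $q$ independent pairs of samples of size $m$, measures the disagreement of each pair on one further sample of size $m$ (again under the best relabeling), and averages. Positive constants $c,C$ depend only on $\mathcal D,T,k$, and may change between occurrences.

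## 3 The Stability Estimator for Overfitted Models

Our lower bounds hold for all $k>k_0$. The matching upper bounds use the assumption
$$n=1\quad\text{or}\quad k=k_0+1.\tag{$*$}$$

**Theorem 1.** *Let $k>k_0$ and let $m$ be large enough. Then*
$$\Pr(\sqrt m\,d_m>x)\ge c\,x^{-1/2}\qquad\text{for }1\le x\le c\sqrt m,$$
*and so $\mathbb E d_m\ge c\,m^{-1/4}$. Under $(*)$, also $\Pr(\sqrt m\,d_m>x)\le Cx^{-1/2}$ for all $x>0$, and so $\mathbb Ed_m\le Cm^{-1/4}$.*

For comparison, $\mathbb Ed_m\le Cm^{-1/2}$ when $k=k_0$. Informally, three facts produce the exponent:

- A surplus component at distance $u$ from a true mean acts mainly through the variance it adds. That variance has order $m^{-1/2}$, so the component's weight has order $m^{-1/2}u^{-2}$.
- This weight is taken from the neighboring true component, whose cluster boundaries retreat in proportion.
- The event $u\le\epsilon$ has probability of order $\epsilon$ in every dimension. It requires only that one empirical skewness, in the direction of the split, be small.

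Theorem 1 determines how many repetitions the estimator needs.

**Theorem 2.** *Let $k>k_0$ satisfy $(*)$, and let $q=q(m)$ be any sequence. There are constants $b_m>0$ with $\hat\eta^k_{m,q}/b_m\to1$ in probability if and only if $q/m^{1/4}\to\infty$. In that case one can take $b_m=\mathbb Ed_m$.*

In the order of limits used in [13], we can identify what replaces concentration.

**Theorem 3.** *Let $k>k_0$ satisfy $(*)$. Then $\sqrt m\,d_m$ converges in distribution to a finite random variable $D_k$, and $\Pr(D_k>x)\sim c_kx^{-1/2}$ as $x\to\infty$, with $0<c_k<\infty$. As $m\to\infty$ and then $q\to\infty$,*
$$\frac{\sqrt m\;\hat\eta^k_{m,q}}{q}\ \longrightarrow\ \frac{\pi c_k^2}{2Z^2}\quad\text{in distribution},\qquad Z\sim N(0,1).$$

The constant is given in Eq. (6). Thus the clustering is consistent, and fluctuates on the usual scale $m^{-1/2}$. Yet in this regime, doubling the number of repetitions doubles the typical estimate and leaves its relative spread unchanged.

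## 4 What Does This Mean for Model Selection?

The heavy tail works in favor of the true order.

**Corollary 1.** *For every $n$ and every $k>k_0$, $\Pr(\hat\eta^{k_0}_{m,q}<\hat\eta^k_{m,q})\to1$ as $m,q\to\infty$ at any relative rates.*

So over a fixed finite list of candidates containing $k_0$, minimizing the estimator asymptotically never overfits. Comparisons among overfitted models, in contrast, stay random.

**Corollary 2.** *Let $n=1$ and $k,k'>k_0$, and compute the two estimators on independent data. As $m\to\infty$ and then $q\to\infty$,*
$$\Pr\big(\hat\eta^k_{m,q}<\hat\eta^{k'}_{m,q}\big)\to\frac2\pi\arctan\frac{c_{k'}}{c_k}\in(0,1),$$
*where the inner limit may be taken as either an upper or a lower limit.*

This follows from Thm. 3, because a ratio of independent standard Gaussians is Cauchy. It is the kind of breakdown which [13] rules out for regular models.

## 5 Conclusions and Future Work

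For overfitted Gaussian mixtures, instability is driven by rare samples on which a surplus component lands next to a true one. This makes stability an effective guard against overfitting, but its numerical value is unreliable unless $q\gg m^{1/4}$.

When $n\ge2$ and $k\ge k_0+2$, we have proved only the lower bounds and Corollary 1. The missing step is control of several surplus components colliding with each other. Unknown covariances, and local maximizers such as those found by EM, also remain open.

---

# Supplementary Material

## A Preliminaries

Throughout, $m$ is large and $r=k-k_0$. For functions of $x$, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ refer to $L^2(\mathcal D)$. For functions of $t$, $\|\cdot\|$ is the $C^{2k+6}(T)$ norm.

Let $P_m$ be the empirical mean over the sample $X_1,\dots,X_m$, and let $\mathbb G_m=\sqrt m(P_m-\mathbb E_{\mathcal D})$. Let $G$ be the centered Gaussian process with the same covariance. Put
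$$\psi_t=\varphi_t/p,\qquad Y_m(t)=\mathbb G_m\psi_t,\qquad Y(t)=G(\psi_t).$$
Each $t$-derivative of $\psi_t(x)$, together with its gradient in $x$, is bounded by $Ce^{C|x|}$.

Gaussian convolution is a bijection on polynomials. So for each polynomial $Q$ there is a polynomial $g_Q$ with $\langle g_Q,\psi_t\rangle=Q(t)$. By Hermite interpolation, *the functions $\partial^\alpha\psi_t$, over distinct pairs $(\alpha,t)$, are linearly independent*. All linear independence claims below follow from this.

Let $V$ be the span of the $\psi_{\mu_i}$ and their first derivatives. It contains the constant $1$. Let $V_0$ be its mean-zero part, and $\Pi$ the projection onto $V^\perp$. Define
$$\omega(t)=\prod_i|t-\mu_i|^2,\qquad s_t=\Pi\psi_t/\omega(t).$$
In coordinates $t=\mu_i+ue$ with $|e|=1$, $s_t$ extends smoothly across $u=0$, where it is a positive multiple of $\Pi\partial_e^2\psi_{\mu_i}$. Thus $s$ is defined on the compact manifold $\tilde T$ obtained by replacing each $\mu_i$ with the set of lines through it. For $n=1$, $\tilde T=T$.

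For any $\Lambda$, let $y_\Lambda=\sqrt m(p_\Lambda/p-1)$. Then
$$y_\Lambda=v+\sqrt m\int s_t\,\omega(t)\,d\Lambda(t)\ \text{ with }v\in V_0,\qquad \sqrt m\int Q\,d(\Lambda-\Lambda_0)=\langle g_Q,y_\Lambda\rangle.\tag{1}$$
Taking $Q=\omega$ gives $\sqrt m\int\omega\,d\Lambda\le C|y_\Lambda|$. Hence $y_\Lambda(x)$ and its gradient are bounded by $C|y_\Lambda|e^{C|x|}$, and $|\mathbb G_my_\Lambda|\le C\|Y_m\||y_\Lambda|$.

### A.1 Moving the boundaries

Each $a\in V$ is uniquely of the form $\sum_i\pi_iL_i\psi_{\mu_i}$ with affine functions $L_i$. Let $F_{ij}$ be the common facet, if any, of the true clusters $i$ and $j$. Define the seminorm
$$\mathcal B(a)=\sum_{i<j}\int_{F_{ij}}\frac{p(x)\,|L_i(x)-L_j(x)|}{|\mu_i-\mu_j|}\,dx .$$
Every cluster has a facet, so $\mathcal B(\psi_{\mu_i})>0$.

Call $\Lambda$ *$\epsilon$-close* if it consists of atoms $\pi_i'\delta_{\mu_i'}$, with $(\pi_i',\mu_i')$ within $\epsilon$ of $(\pi_i,\mu_i)$, and other atoms of total weight at most $\epsilon$. In that case let $a(\Lambda)\in V$ be given by $L_i(x)=(\pi_i'-\pi_i)/\pi_i+(\mu_i'-\mu_i)\cdot(x-\mu_i)$. The next lemma is the boundary computation of [13] in our setting.

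**Lemma 1.** *Uniformly over $\epsilon$-close $\Lambda,\Lambda'$, we have $d_{\mathcal D}(\Lambda,\Lambda')=\mathcal B(a(\Lambda)-a(\Lambda'))+o(\epsilon)$.*

*Proof.* The other atoms can win only where $|x|\ge c\log(1/\epsilon)$, a set of mass $o(\epsilon)$. The score $\log(\pi_i\varphi_{\mu_i})$ changes by $L_i+O(\epsilon^2)$, and score differences are affine.

Three true scores cannot tie on a whole hyperplane, since the middle component would violate Condition 2. So the set where three are within $C\epsilon(1+|x|)$ of each other has mass $O(\epsilon^2)$.

Elsewhere, the clusterings differ on a layer over each $F_{ij}$. Its thickness is $|(L_i-L_i')-(L_j-L_j')|/|\mu_i-\mu_j|$, up to $O(\epsilon^2(1+|x|))$. Integrating gives the claim, since the natural labeling is optimal for small $\epsilon$. ∎

### A.2 The likelihood

Let $\ell_m(\Lambda)=\sum_l\log(p_\Lambda/p)(X_l)$ and $R_m=1+\|Y_m\|$. Following [11], define
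$$\Gamma_\Lambda(t)=\sqrt m\,\big(P_m(\varphi_t/p_\Lambda)-1\big).$$
If $\Lambda$ is stationary for $\ell_m$ in its weights and interior locations, then $\Gamma_\Lambda$ vanishes at its atoms, and $\nabla\Gamma_\Lambda$ vanishes at its interior atoms.

**Lemma 2.** *With probability $1-O(1/m)$, the following hold.*

*(a) $R_m\le m^{0.01}$, and the empirical inner products of the $\partial^\alpha\psi_t$, $|\alpha|\le2k+6$, are within $m^{-0.49}$ of their expectations.*

*(b) $|y_{\hat\Lambda}|\le CR_m$.*

*(c) Whenever $|y_\Lambda|\le m^{0.02}$,*
$$\big|\ell_m(\Lambda)-\mathbb G_my_\Lambda+\tfrac12|y_\Lambda|^2\big|+\big\|\Gamma_\Lambda-Y_m+\langle y_\Lambda,\psi_\cdot\rangle\big\|\le m^{-1/3}.$$

*Proof.* By Sobolev embedding and the Marcinkiewicz–Zygmund inequality, all moments of $R_m$ and of $\sup_{t,t'}|\mathbb G_m(\partial^\alpha\psi_t\,\partial^\beta\psi_{t'})|$ are bounded in $m$. This gives (a).

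We may also assume $\max_le^{C|X_l|}\le m^{0.01}$. Then (c) follows from (a) and Eq. (1), by expanding $\log(1+y/\sqrt m)$ and $\psi_t/(1+y/\sqrt m)$. The errors are $O(m^{-0.41})$.

For (b) we follow [6]. Since $\log(1+z)\le z-z_-^2/2$, the function $y=y_{\hat\Lambda}$ satisfies $P_my_-^2\le2\mathbb G_my\le CR_m|y|$. The functions $y_\Lambda/|y_\Lambda|$ have mean zero, variance one and envelope $Ce^{C|x|}$. So their squared negative parts have integral at least $c$ over a fixed ball, on which they are bounded and equi-Lipschitz. A finite net and Hoeffding's inequality give $P_m(y_\Lambda)_-^2\ge c|y_\Lambda|^2$ for all $\Lambda$, outside an exponentially unlikely event. ∎

**Lemma 3.** *The sample can be coupled with $Y$ so that $\Pr(\|Y_m-Y\|>m^{-1/3})=o(m^{-1/4})$.*

*Proof.* Zhai [15] proves that the normalized sum of $m$ i.i.d. centered vectors in $\mathbb R^N$, of norm at most $\beta$, is within $\mathcal W_2$ distance $5\sqrt N\beta(1+\log m)/\sqrt m$ of the Gaussian with the same covariance.

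Expand $\psi_t(x)$ in powers $t^\alpha$. By Cauchy's estimates, the term of index $\alpha$ has $\|\cdot\|$-norm at most $C2^{-|\alpha|}e^{C|x|}$. Discard $|\alpha|>\log^2m$ and $|x|>(\log m)^{2/3}$. This changes $Y_m$ and $Y$ by less than any power of $m$ in mean square, and leaves $N,\beta=m^{o(1)}$. So some coupling has $\mathbb E\|Y_m-Y\|^2\le m^{-1+o(1)}$. Apply Markov's inequality. ∎

Let $E_m$ be the event that the conclusions of Lemma 2 hold and $\|Y_m-Y\|\le m^{-1/3}$. Its complement has probability $o(m^{-1/4})$.

### A.3 Main and surplus atoms

Fix disjoint balls $B_i$ of radius $\delta_0<1$ around the $\mu_i$, inside the interior of $T$. Apply Eq. (1) to $\omega$, and to polynomials with prescribed values and gradients at the $\mu_i$. On the event of Lemma 2, this gives
$$\int\omega\,d\hat\Lambda+|\hat\Lambda(B_i)-\pi_i|+\Big|\int_{B_i}(t-\mu_i)\,d\hat\Lambda\Big|\le\frac{CR_m}{\sqrt m}.\tag{2}$$

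Call the heaviest atom in each $B_i$ *main*. It has weight at least $\pi_i/(2k)$, so it lies within $C\sqrt{R_m}\,m^{-1/4}$ of $\mu_i$. The remaining atoms, at most $r$, are *surplus*. Let $U$ be the minimum of $1$ and all distances between surplus atoms and true means. By Eq. (2), $\hat\Lambda$ is $CR_m/(\sqrt mU^2)$-close. Since $d_{\mathcal D}\le1$, Lemma 1 yields
$$\sqrt m\,d_{\mathcal D}(\hat\Lambda,\Lambda_0)\le CR_m/U^2.\tag{3}$$
For $k=k_0$ we have $U=1$, and hence $\mathbb Ed_m\le C/\sqrt m$.

## B Proof of the Lower Bound in Theorem 1

We show that, for suitable constants $K,\epsilon_0$ and all $\epsilon\in[Km^{-1/4},\epsilon_0]$,
$$\Pr\big(c\epsilon^{-2}\le\sqrt m\,d_{\mathcal D}(\hat\Lambda,\Lambda_0)\le C\epsilon^{-2}\big)\ge c\epsilon.\tag{4}$$
Apply this to one sample with $\epsilon$ of order $x^{-1/2}$, and to the other with $\epsilon=\epsilon_0$. The triangle inequality then gives the lower bound.

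**Step 1: coordinates for a split.** Let $\zeta=(\theta,\lambda,u,e)$ range over a small neighborhood of $\zeta^*=(0,1,0,e_1)$, with $|e|=1$. Perturb the true parameters to $(\pi',\mu')=(\pi,\mu)+\theta/\sqrt m$, keeping $\sum\pi_i'=1$. Let $z_\pm$ be the roots of $z^2-uz-\sigma$, where $\sigma=\lambda/\sqrt m$. Replace the first atom by two atoms at $\mu_1'+z_\pm e$, preserving its mass and mean, and call the result $\Lambda_\zeta$.

The parameter $\zeta$ is a local coordinate system for measures with $k_0+1$ atoms. The two relative weights have product $\sigma/(u^2+4\sigma)$.

The split changes the integral of a function $f$ by $\pi_1'\sigma f[0,z_+,z_-]$, where the divided difference is taken along the line $\mu_1'+ze$. This divided difference is smooth in $(u,\sigma)$, including at $\sigma=0$. Indeed, its partial derivatives are $f[z_+,z_+,z_-,z_-]$ and $f[0,z_+,z_+,z_-,z_-]$.

Thus the functionals $\sqrt m(\Lambda_\zeta-\Lambda_0)$ on $C^{2k+6}(T)$, and their first $\zeta$-derivatives, converge at rate $O(m^{-1/2})$. In particular $y_{\Lambda_\zeta}$ converges to
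$$y(\zeta)=v(\theta)+\pi_1\lambda\,\frac{\psi_{\mu_1+ue}-\psi_{\mu_1}-u\,\partial_e\psi_{\mu_1}}{u^2},$$
where $v$ is a linear bijection onto $V_0$. The map $y$ is an immersion at $\zeta^*$. Its tangent space $W$ is spanned by $V_0$, the $n$ functions $\partial_1\partial_b\psi_{\mu_1}$, and $\partial_1^3\psi_{\mu_1}$.

Put $M_Y(\zeta)=G(y(\zeta))-|y(\zeta)|^2/2$, whose first term is a linear functional of $Y$. The gradient of $\ell_m(\Lambda_\zeta)$ is the functional $\sqrt m\,\partial_\zeta\Lambda_\zeta$ applied to $\Gamma_{\Lambda_\zeta}$. By Lemma 2(c), on $E_m$ it equals $\nabla M_Y+O(m^{-1/3})$.

**Step 2: a favorable value of $Y$.** Let $t^\perp$ be the part of $t-\mu_1$ orthogonal to $e_1$, and set
$$Q(t)=-\big(|t^\perp|^2+|t-\mu_1|^4\big)\prod_{j>1}|t-\mu_j|^2,\qquad Y^*(t)=\langle y(\zeta^*)+g_Q,\psi_t\rangle.$$
The function $y(\zeta^*)+g_Q$ has mean zero, so $Y^*$ lies in the Cameron–Martin space of $Y$. Up to an additive constant,
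$$M_{Y^*}(\zeta)=-\tfrac12|y(\zeta)-y(\zeta^*)|^2+\pi_1\lambda\,Q(\mu_1+ue)/u^2.$$
Both terms are non-positive and vanish at $\zeta^*$, and the first has a negative definite Hessian there. By the implicit function theorem, for $Y$ in a small neighborhood $O$ of $Y^*$, $M_Y$ has a uniformly non-degenerate local maximizer $\zeta(Y)$, which is $C^1$ in $Y$.

Adding $\langle f,\psi_\cdot\rangle$ to $Y$, with $f\in W$, can shift $\nabla M_Y(\zeta^*)$ in any direction. So for some unit $f\in W$, the coordinate $u(Y)$ has a non-zero derivative in this direction at $Y^*$.

Write $Y=Y'+G(f)\langle f,\psi_\cdot\rangle$, with $Y'$ independent of the standard Gaussian $G(f)$. With positive probability, $Y'$ is as close as we like to the corresponding part of $Y^*$. For such $Y'$, as $G(f)$ traverses a fixed short interval, $Y$ stays in $O$ and $u(Y)$ crosses $[0,2\epsilon_0]$ at bounded speed. Therefore
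$$\Pr\big(E_m,\ Y\in O,\ u(Y)\in[\epsilon,2\epsilon]\big)\ge c\epsilon-o(m^{-1/4})\ge c\epsilon/2.$$
On this event, Step 1 and the local strong concavity of $M_Y$ give a critical point $\hat\zeta$ of $\ell_m(\Lambda_\zeta)$ within $O(m^{-1/3})$ of $\zeta(Y)$. Its $u$-coordinate lies in $[\epsilon/2,3\epsilon]$.

**Step 3: this critical point is the global maximizer.** The function $\Gamma=\Gamma_{\Lambda_{\hat\zeta}}$ vanishes with its gradient at all $k_0+1$ atoms. By Lemma 2(c), $\|\Gamma-Q\|$ is as small as we like if $O$ is small. We claim that $\Gamma<0$ off the atoms.

Away from the true means this is inherited from $Q$. Near $\mu_j$ with $j>1$, it follows from strict concavity. Near $\mu_1$, $\Gamma$ is strictly concave in $t^\perp$, so we may define the ridge function
$$\chi(z)=\max_{t^\perp\text{ small}}\Gamma(\mu_1+ze_1+t^\perp).$$
It is $C^4$-close to the ridge function of $Q$, which is $-cz^4+O(z^5)$. So $\chi''''<0$ near $0$. The two split atoms lie on the ridge, and give two distinct double zeros of $\chi$. The Hermite remainder formula makes $\chi$ negative elsewhere, proving the claim.

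For any $\Lambda$, the inequality $\log z\le z-1$ now gives
$$\ell_m(\Lambda)-\ell_m(\Lambda_{\hat\zeta})\le\sqrt m\int\Gamma\,d\Lambda\le0.$$
Equality forces $\Lambda$ to be supported on the same atoms and to have the same density at the sample points. The corresponding $\psi_t$ are linearly independent on the sample, by Lemma 2(a), after replacing one of the two close functions by their difference quotient. Hence $\hat\Lambda=\Lambda_{\hat\zeta}$.

**Step 4: the distance.** The lighter split atom has relative weight $w\asymp m^{-1/2}\epsilon^{-2}\le K^{-2}$. The heavier one is $O(w\epsilon)$ away from $\mu_1'$. So $\hat\Lambda$ is $Cw$-close, and $a(\hat\Lambda)=-\pi_1w\,\psi_{\mu_1}+O(w\epsilon)$. For large $K$ and small $\epsilon_0$, Lemma 1 gives $d_{\mathcal D}(\hat\Lambda,\Lambda_0)\asymp w$. This proves Eq. (4). ∎

## C Proof of the Upper Bound in Theorem 1

Assume $(*)$ and put $R=1+\|Y\|$.

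**Lemma 4.** *For $\epsilon\ge m^{-1/4}$ and $L\ge1$, $\ \Pr(E_m,\ U\le\epsilon,\ L\le R\le2L)\le C\epsilon\,e^{-cL^2}$.*

*Proof.* As $R$ has Gaussian tails, we may assume $\epsilon<\delta_0$. On the event, some surplus atom is within $\epsilon$ of some $\mu_i$. Write $\Gamma=\Gamma_{\hat\Lambda}$ and $h=\Pi y_{\hat\Lambda}$, and let $\approx$ denote equality up to $CL^2\epsilon$.

By Lemma 2, $\|\Gamma\|\le CL$ and $\Gamma\approx Y-\langle y_{\hat\Lambda},\psi_\cdot\rangle$ in norm. The main atoms give $\Gamma(\mu_j)\approx0$ and $\nabla\Gamma(\mu_j)\approx0$ for all $j$. So $G(f)\approx\langle y_{\hat\Lambda},f\rangle$ for bounded $f\in V$. We now derive $N$ further approximate equations in only $N-1$ unknowns.

*Case $r=1$.* Let $e$ be the direction joining the two atoms in $B_i$. Both are double zeros of $\Gamma$. Hence $\nabla^2\Gamma(\mu_i)e\approx0$ and, by Rolle's theorem, $\partial_e^3\Gamma(\mu_i)\approx0$. It follows that $G(f_b)\approx\langle h,f_b\rangle$ for the $N=n+1$ functions
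$$\Pi\partial_e\partial_1\psi_{\mu_i},\ \dots,\ \Pi\partial_e\partial_n\psi_{\mu_i},\ \Pi\partial_e^3\psi_{\mu_i}.$$
By Eq. (2), the barycenter of $\hat\Lambda$ in each $B_j$ is within $CL/\sqrt m$ of $\mu_j$. Taylor expansion therefore gives $h\approx\lambda\Pi\partial_e^2\psi_{\mu_i}$ with $0\le\lambda\le CL$. The unknown $\xi=(\lambda,e)$ has dimension $N-1$.

*Case $n=1$.* List the surplus atoms as $x_1,\dots,x_N$, writing interior atoms twice and endpoints of $T$ once. The divided differences of $\Gamma$ on the doubled main atoms followed by $x_1,\dots,x_b$ all vanish. Move the main atoms to the true means, and the distinguished surplus atom to $\mu_i$. We obtain $G(f_b)\approx\langle h,f_b\rangle$ for
$$f_b=\Pi\psi[\mu_1,\mu_1,\dots,\mu_{k_0},\mu_{k_0},x_1,\dots,x_b]=s[x_1,\dots,x_b].$$
These functions are linearly independent for all node positions, including coinciding ones.

We also claim that $h\approx\sum\lambda_js_{t_j}$, summed over the surplus atoms only, with $0\le\lambda_j\le CL$. Consider the coefficient of the main atom of $B_j$ in Eq. (1). If $B_j$ contains no surplus atom, this coefficient is $O(L^2/\sqrt m)$ and can be dropped. Otherwise, let $u_j$ be the distance from $\mu_j$ to the nearest surplus atom. By Eq. (2), the coefficient is at most $C\min\{L,L^2/(\sqrt m\,u_j^2)\}$. Transferring it to that surplus atom changes $h$ by $O(L^{3/2}m^{-1/4})$, which proves the claim.

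The unknown $\xi$ consists of the $\lambda_j$ and the interior surplus locations. One location is fixed at $\mu_i$, so $\xi$ has dimension $N-1$.

*Counting.* In both cases, up to finitely many discrete choices, we have a random map $F(\xi)=(G(f_b)-\langle h_\xi,f_b\rangle)_{b\le N}$ with $F(\xi)\approx0$ somewhere. Here $h_\xi$ is the approximation of $h$ found above. On the event, $F$ is $CL$-Lipschitz. So $F\approx0$ at some point of a deterministic net of size $(CL/\epsilon)^{N-1}$.

At a fixed point of the net, $(G(f_b))_b$ has a uniformly non-degenerate covariance, by compactness. Given that it equals $z$, Gaussian regression bounds the probability of $R\ge L$ by $Ce^{-c(L-C|z|)_+^2}$. Multiplying by its density at $z$ gives at most $Ce^{-cL^2}$. The union bound is therefore $(CL/\epsilon)^{N-1}(CL^2\epsilon)^Ne^{-cL^2}$, which suffices after decreasing $c$. ∎

Now let $x\le\sqrt m$. By Eq. (3), on $E_m\cap\{L\le R\le2L\}$, the inequality $\sqrt m\,d_{\mathcal D}(\hat\Lambda,\Lambda_0)>x/2$ forces $U\le C\sqrt{L/x}$. Sum Lemma 4 over $L=1,2,4,\dots$, add $\Pr(E_m^c)$, and use the triangle inequality. This gives the upper tail bound. Integrating the two tail bounds gives the bounds on $\mathbb Ed_m$. ∎

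## D Proofs of Theorem 2 and Corollary 1

Let $\bar d$ be the average of the $q$ true distances. Given a pair of clusterings at distance $d$, the test count under each relabeling is binomial, with parameter at least $d$ and equal to $d$ for the best one. By stochastic monotonicity, the smallest test frequency differs from $d$ by at most $C\sqrt{d/m}$ in mean. Hence
$$\sqrt m\;\mathbb E|\hat\eta^k_{m,q}-\bar d|\le C\sqrt{\mathbb Ed_m}.\tag{5}$$
Under $(*)$ the right side tends to zero, so for Thm. 2 it suffices to consider $\bar d$.

If $q/m^{1/4}\to\infty$, then $\operatorname{Var}\bar d\le\mathbb Ed_m/q=o((\mathbb Ed_m)^2)$, which gives concentration.

Otherwise, pass to a subsequence on which $q=O(m^{1/4})$, and $q$ is either constant or tends to infinity. Put $X=\sqrt m\,\bar d/q$. If $q$ is constant, Thm. 1 shows that $X$ is tight, yet exceeds any fixed level with probability bounded away from zero. If $q\to\infty$, then for a suitable $c_1$ and any fixed $\delta>0$, each of the following events has probability bounded away from zero:

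- Some scaled distance exceeds $c_1q^2$. Then $X\ge c_1$.
- All scaled distances are at most $\delta^2q^2$. Conditionally on this, $\mathbb EX\le C\delta$, so $X\le2C\delta$ with probability at least $1/2$.

In either case, no deterministic rescaling of $X$ converges to $1$. This proves Thm. 2.

For Corollary 1, Subsec. A.3 and Eq. (5) give $\sqrt m\,\mathbb E\hat\eta^{k_0}_{m,q}\le C$. For $k>k_0$ and fixed $x\ge1$, the bounded variable $\min(\sqrt m\,d_m,x)$ has mean at least $c\sqrt x$. Since $x$ is arbitrary, Chebyshev's inequality and Eq. (5) give $\sqrt m\,\hat\eta^k_{m,q}\to\infty$ in probability. ∎

## E Proof of Theorem 3

### E.1 The limit problem

For a finite positive measure $\nu$ on $\tilde T$ with at most $r$ atoms, put
$$h_\nu=\int s\,d\nu,\qquad \Phi(\nu)=G(h_\nu)-\tfrac12|h_\nu|^2.$$
Since $\nu(\tilde T)=\langle g_\omega,h_\nu\rangle$, a maximizer $\hat\nu$ exists and has mass at most $CR$. Under $(*)$, the map $\nu\mapsto h_\nu$ is injective. A continuous Gaussian process on a $\sigma$-compact metric space, whose increments have non-zero variance, almost surely has at most one maximizer [9, Lemma 2.6]. So $\hat\nu$ is unique.

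Let $\nu_m$ be the restriction of $\sqrt m\,\omega\hat\Lambda$ to the surplus atoms. By Lemma 4, $1/U$ is tight, and hence so is $(Y_m,\sqrt m\,a(\hat\Lambda),\nu_m)$. Take a subsequential limit $(Y,a,\nu)$, in a Skorokhod representation. The atoms of $\nu$ avoid the true means, and
$$y_{\hat\Lambda}\to a+\int\frac{\psi_t}{\omega(t)}\,d\nu=v+h_\nu\quad\text{for some }v\in V_0.$$

Conversely, take any $v'\in V_0$ and any $\nu'$ avoiding the true means. Then $v'+h_{\nu'}$ is a limit of feasible $y_\Lambda$: use the surplus measure $\nu'/(\sqrt m\,\omega)$, and adjust the main parameters by $O(m^{-1/2})$. Such $\nu'$ are dense.

By Lemma 2(c), $(v,\nu)$ therefore maximizes $G(v)-|v|^2/2+\Phi(\nu)$. So $v$ is the standard Gaussian vector representing $G$ on $V_0$, and $\nu=\hat\nu$. By Lemma 1,
$$\sqrt m\,d_m\Rightarrow D_k=\mathcal B(a-a'),\qquad a=v-\int\frac{(I-\Pi)\psi_t}{\omega(t)}\,d\hat\nu(t),$$
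where $a'$ is an independent copy of $a$.

### E.2 The density of $\hat\nu$

Consider measures $\sum_{j\le l}\lambda_j\delta_{t_j}$ with positive weights and distinct atoms, where $t_1=\mu_i+ue$ and $|u|<\delta_0$. Fix $i$, $l$ and, when $n=1$, which atoms are at which endpoints of $T$. Let $\xi$ collect the $N$ remaining coordinates, using $(u,e)$ for $t_1$.

Let $\Sigma_\xi$ be the Gram matrix of the derivatives $\partial h_\xi$. It is non-singular, also at $u=0$. Let $\rho_\xi(t)$ be $G$ applied to the component of $s_t$ orthogonal to these derivatives. It vanishes at the atoms, and doubly at the interior ones. Its smooth norms have moments bounded uniformly in $\xi$.

The vector $h_\xi$ lies in the span of its derivatives. So, conditionally on $\nabla\Phi(\xi)=0$, the process $\Phi(\nu)-\Phi(\xi)$ has the law of $\int\rho_\xi\,d\nu-|h_\nu-h_\xi|^2/2$. Let $A_\xi$ be the event that the latter is non-positive for all $\nu$. Its negative Hessian at $\xi$ is
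$$H_\xi=\Sigma_\xi-\operatorname{diag}_j\big(\lambda_j\nabla^2\rho_\xi(t_j)\big),$$
where the blocks act on the interior location coordinates.

We use the weighted Kac–Rice formula [1, Thm. 6.4 and Prop. 6.5]. For a smooth Gaussian field with non-degenerate marginals, the intensity of weighted zeros is the field's density at zero, times the conditional mean of the weight multiplied by the absolute Jacobian. The formula extends from continuous to bounded measurable weights by a monotone class argument. Applied to $\nabla\Phi$, it shows that on this family $\hat\nu$ has density
$$J(\xi)=(2\pi)^{-N/2}(\det\Sigma_\xi)^{-1/2}e^{-|h_\xi|^2/2}\;\mathbb E\big[|\det H_\xi|\,\mathbf 1_{A_\xi}\big].$$

**Lemma 5.** *$J$ is continuous, including at $u=0$, and $J(\xi)\le Ce^{-c|\lambda|^2}$.*

*Proof of the bound.* Since $|h_\xi|\ge c|\lambda|$, it suffices to bound $\mathbb E|\det H_\xi|/\sqrt{\det\Sigma_\xi}$ by a polynomial in $|\lambda|$. If $r=1$, then $\sqrt{\det\Sigma_\xi}\asymp\lambda^n$, and each of the $n$ location rows of $H_\xi$ has a factor $\lambda$.

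If $n=1$, we use divided differences as in [4]. Let $\kappa_j$ be $2$ for interior atoms and $1$ for endpoints. Passing to the uniformly independent basis $s[x_1,\dots,x_b]$ gives
$$\sqrt{\det\Sigma_\xi}\asymp\prod_{j\text{ interior}}\lambda_j\prod_{j<b}|t_j-t_b|^{\kappa_j\kappa_b}.$$
The zeros of $\rho_\xi$ give $|\rho_\xi''(t_j)|\le C\|\rho_\xi\|_{C^N}\prod_{b\ne j}|t_j-t_b|^{\kappa_b}$ at interior atoms.

Expand $\det H_\xi$ according to which diagonal corrections are used, and let $\iota_j\in\{0,1\}$ indicate use at atom $j$. The accompanying minor is a Gram determinant with multiplicities $\kappa_j-\iota_j$. So the bound on each term contains every interior $\lambda_j$, and contains $|t_j-t_b|$ to the power
$$2(\kappa_j-\iota_j)(\kappa_b-\iota_b)+\iota_j\kappa_b+\iota_b\kappa_j\ \ge\ \kappa_j\kappa_b.$$
This cancels the denominator.

*Proof of continuity.* By the moment bounds, it suffices to show that $|\det H_\xi|\mathbf 1_{A_\xi}$ is almost surely continuous at each fixed $\xi_0$.

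Suppose $l<r$, so that $n=1$. A small atom may then be added anywhere, and so $A_\xi=\{\rho_\xi\le0\}$. The quotient $\rho_\xi(t)/\prod_j|t-t_j|^{\kappa_j}$ is a divided difference, up to a fixed sign. It is jointly continuous in $(\xi,t)$, and has non-zero variance everywhere. By Ylvisaker's theorem [1, Ch. 1], the maximum of such a Gaussian process has no atom at $0$. Hence $\mathbf 1_{A_\xi}$ is almost surely locally constant at $\xi_0$.

Suppose $l=r$. Continuity is immediate if $A_{\xi_0}$ fails, which is an open condition, or if $\det H_{\xi_0}=0$. Otherwise $H_{\xi_0}$ is positive definite. At endpoint atoms, the inward derivative of $\rho_{\xi_0}$ is almost surely non-zero, and hence negative. Every competitor near $\xi_0$ has exactly $r$ atoms. So the inequality defining $A_\xi$ holds on a fixed neighborhood of $\xi_0$, for all $\xi$ near $\xi_0$.

It remains to exclude ties with distant competitors, whose mass we may assume bounded. Over a compact set of competitors not containing $\xi_0$, let $S$ be the supremum of $\int\rho_{\xi_0}d\nu/|h_\nu-h_{\xi_0}|^2$. This is the supremum of a continuous centered Gaussian process. Its distribution function is log-concave and positive on $(0,\infty)$, and hence continuous there. So $\Pr(S=1/2)=0$. Countably many such sets cover all competitors, so $A_\xi$ persists near $\xi_0$. ∎

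### E.3 The tail and the Lévy law

Put $\beta=\mathcal B(a-v)$. Label the atoms of $\hat\nu$ so that $t_1=\mu_i+ue$, with $u>0$, is the closest to a true mean, and any others are in increasing order. Then $\beta\le C|\lambda|/u^2$. The region $u\ge\delta_0$ contributes only $O(e^{-cx^2})$ to $\Pr(\beta>x)$.

In the remaining region, substitute $u=\tau/\sqrt x$. For almost every value of the other coordinates,
$$\frac\beta x\to\frac{\lambda_1\mathcal B(\psi_{\mu_i})}{\omega_i\tau^2},\qquad\text{where }\omega_i=\prod_{j\ne i}|\mu_i-\mu_j|^2.$$
By Lemma 5, we may apply dominated convergence, with majorant $Ce^{-c|\lambda|^2}\mathbf 1\{\tau^2\le C|\lambda|\}$. It gives $\sqrt x\Pr(\beta>x)\to c_k/2$, where
$$c_k=2\sum\int_{\{u=0\}}\sqrt{\frac{\lambda_1\mathcal B(\psi_{\mu_i})}{\omega_i}}\;J\ <\ \infty.\tag{6}$$
The sum is over the finitely many families of Subsec. E.2. The integral is over the weights, the unit vector $e$, and the other ordered locations.

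Let $\beta'$ and $v'$ be the corresponding quantities for $a'$. Then
$$|D_k-\max(\beta,\beta')|\le\min(\beta,\beta')+\mathcal B(v-v'),$$
and the right side has tail $O(1/x)$. Therefore $\sqrt x\Pr(D_k>x)\to c_k$. The lower bound of Thm. 1 shows that $c_k>0$.

Finally, by Eq. (5), for fixed $q$ the variable $\sqrt m\,\hat\eta^k_{m,q}/q$ converges in distribution to $q^{-2}$ times a sum of $q$ independent copies of $D_k$. The tail gives $1-\mathbb Ee^{-zD_k}\sim c_k\sqrt{\pi z}$ as $z\downarrow0$. So as $q\to\infty$, the Laplace transform of the normalized sum tends to $\exp(-c_k\sqrt{\pi z})$. Since $\mathbb Ee^{-z/Z^2}=e^{-\sqrt{2z}}$, this is the transform of $\pi c_k^2/(2Z^2)$. ∎
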